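\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{Global Convergence of Recurrent Harmoniums\\ Trained without Backprop-through-Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recurrent exponential-family harmonium (rEFH) learns from sequences by fitting a static density model to each observation together with its own previous hidden means. Training ignores the dependence of these data on the weights. \citet{Makin2016} asked why this works, when the same omission cripples the closely related temporal restricted Boltzmann machine (TRBM). Here we answer the question for Gaussian units. We prove that refitting a sufficiently wide harmonium at each time step converges geometrically, from every initial state, to a network that is unique up to rotation. This holds on every stationary process with decaying correlations, and assumes neither a correct model nor identifiability. From almost every initialization, the same network is the only possible limit of averaged contrastive-divergence learning. On a stable linear dynamical system, its excess error over the Kalman filter is exponentially small in the number of active hidden units. With multiplicative gates, it approaches the Bayes filter of any stationary process with a finite alphabet. In contrast, under any positive weight decay, a TRBM with scalar observations can come to rest only at a first-order filter, whatever its width. Finally, we extend the convergence result, in approximate form, to large pools of Bernoulli units.
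\end{abstract}

\section{Introduction}

We are concerned with recurrent networks that learn from their own activity. Suppose a network is trained to summarize the current observation together with its previous summary. If it succeeds, it accumulates a record of the past without ever sending a gradient backward in time. But every change to the weights also changes the summaries, and hence the training data. Nothing obvious prevents such a procedure from chasing its target forever, or from settling on summaries that are easy to model and useless.

The rEFH \citep{Makin2015,Makin2016} is a procedure of this kind, built from the exponential-family harmonium \citep{Welling2004}. \citet{Makin2016} proved that its hidden units filter optimally \emph{if} the harmonium fits its inputs perfectly and an identifiability condition holds. Their theorem does not say what training produces. In their experiments the rEFH learned second-order dynamics without backprop-through-time (BPTT), and improved with the number of hidden units. The TRBM \citep{Sutskever2007} remained at first order unless BPTT was restored, which turns it into the RTRBM \citep{Sutskever2009}. They singled out the reason for this difference as the main theoretical question left open.

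Here we determine what training produces when the units are Gaussian. The idea is to follow the \emph{kernel} of the hidden layer, that is, the inner products between its responses to different histories. In these coordinates the passage of time cannot increase distances, because the data are stationary. Fitting the harmonium cannot increase them either, because it soft-thresholds eigenvalues. Training composes the two maps, and we show that it converges to their unique fixed point. The fixed point discards only directions of small variance, which makes it a good filter.

The moving-target problem goes back at least to the recursive auto-associative memory of \citet{Pollack1990}. The closest linear precedent is the recursive PCA of \citet{Voegtlin2005}; see also \citet{Vertechi2014}. \citet{Sperduti2006} constructed exact solutions for recursive PCA from an eigenanalysis of whole sequences. We know of no earlier global convergence theorem for the moving-target procedure itself. Convergence theorems for linear recurrent models typically use exact gradients \citep{Hardt2018,Umenberger2022} or long truncation windows \citep{Miller2019}. The classical analysis of pseudo-linear regression, which does drop the gradient through the state, requires a positive-real condition on the unknown system \citep{Ljung1977}. More recently, \citet{Tanase2026} identified the credit that temporally local predictive coding omits, and \citet{Kumar2026} trained one-step transitions on memories supplied by a separate encoder.

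Several of our ingredients are known. Static Gaussian harmoniums extract principal components \citep{Karakida2016}, as does probabilistic PCA \citep{Tipping1999}, and contrastive divergence in Gaussian models was analyzed by \citet{Williams2002}. Soft-thresholding of a Gram matrix appears in similarity matching \citep{Pehlevan2015} and, iterated, in matrix sketching \citep{Liberty2013}. Stationarity is used to make time evolution nonexpansive in the analysis of temporal-difference learning by \citet{Tsitsiklis1997}.

We first analyze the rEFH, then show why the TRBM fails, and finally treat linear systems, nonlinear filters, and Bernoulli units. All results concern expectations under the data distribution. Convergence is proved for the procedure that refits the harmonium at each time step. For small gradient steps we identify the limit, but do not prove that a limit is reached.

\section{Theory}

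We first describe the model and the change of coordinates (Section~\ref{sec:strategy}), and then prove convergence (Section~\ref{sec:convergence}). After that we turn to contrastive divergence (Section~\ref{sec:cd}) and to inference in the trained model (Section~\ref{sec:inference}).

\subsection{Strategy for analyzing a moving target}\label{sec:strategy}

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary process of hidden states and observations. The network receives features $\phi_t=\phi(Y_t)\in\R^m$ with power $P:=\E|\phi_0|^2\in(0,\infty)$. Its hidden means $r_t\in\R^N$ obey
\begin{equation}\label{eq:network}
r_t=Wv_t,\qquad v_t:=\begin{bmatrix}\gamma(Y_t)\otimes r_{t-1}\\ \phi_t\end{bmatrix},
\end{equation}
where $\gamma(y)\in\R^g$ is a fixed gate with $|\gamma(y)|\le1$. The original architecture is the \emph{ungated} case $g=1$, $\gamma\equiv1$, with $\phi_t$ the centered observation. We allow gates because they require no extra argument and yield nonlinear filters.

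The density model for $v_t$ is the Gaussian harmonium
\[
q(z,v)\propto\exp\Big\{\tfrac1\tau\big(z^\top Wv-\tfrac12|z|^2-\tfrac12|v|^2\big)\Big\},\qquad \|W\|<1 .
\]
The condition on the operator norm is exactly what makes $q$ normalizable. The conditionals are $z|v\sim\mathcal N(Wv,\tau I)$ and $v|z\sim\mathcal N(W^\top z,\tau I)$. The variance $\tau>0$ is chosen by the user; lowering it is the same as amplifying the input. With $Q:=W^\top W$, the marginal of $v$ has covariance $\tau(I-Q)^{-1}$. So on data with second moment $\Sigma$, Gaussian or not, maximum likelihood means maximizing
\begin{equation}\label{eq:likelihood}
\mathcal L(W;\Sigma):=\tfrac12\tr(Q\Sigma)+\tfrac\tau2\log\det(I-Q).
\end{equation}

By \emph{stepwise training} we mean the following. At time $t\ge1$, form $v_t$ from $r_{t-1}$, choose $W_t$ to maximize $\mathcal L(\,\cdot\,;\E v_tv_t^\top)$, and set $r_t=W_tv_t$. This idealizes a scheme of \citet{Makin2016}, in which each minibatch holds one time step from many trajectories. The influence of $W_t$ on later data is ignored.

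Let $\cH$ be the real Hilbert space of square-integrable functions of a history $(Y_0,Y_{-1},\dots)$. Each $r_t$ is a function of the history up to $t$, so we regard it as an element of $\cH^N$. The initial state $r_0\in\cH^N$ is arbitrary. The \emph{kernel} of a finite list $u=(u_i)$ in $\cH$ is the operator
\[
K[u]:=\sum_i u_i\otimes u_i,\qquad K[u]f=\sum_i u_i\,\E[u_if].
\]
It determines $u$ up to multiplication by an orthogonal matrix. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ the Hilbert--Schmidt norm, and $\ip KD=\tr(KD)$. The positive part of a self-adjoint $D$ is $D_+$.

Let $V$ be the lag, $(Vf)(Y_0,Y_{-1},\dots)=f(Y_{-1},Y_{-2},\dots)$. By stationarity it is an isometry. Put $V_a:=\gamma_a(Y_0)V$, and define
\[
\Phi D:=\sum_{a=1}^gV_aDV_a^*,\qquad G:=K[\phi_0],\qquad G_L:=\sum_{j=0}^{L-1}\Phi^jG .
\]
Writing $K_t:=K[r_t]$, we have $K[v_t]=\Phi K_{t-1}+G$. We shall see that fitting subtracts $\tau$ from each eigenvalue, stopping at zero. A fixed point of training should therefore solve
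\begin{equation}\label{eq:fixedpoint}
K=(\Phi K+G-\tau I)_+ .
\end{equation}
This is an operator version of the queueing recursion of \citet{Lindley1952}: variance arrives through $G$ and is removed at rate $\tau$ in every occupied direction. As for a queue \citep{Loynes1962}, stability depends on the \emph{load}, here
\[
\beta:=\inf_{L\ge1}\|G_L\|/L .
\]
In the ungated case $\|G_L\|_2^2=\sum_{i,j<L}\|C_{i-j}\|_2^2$, where $C_j:=\E\phi_0\phi_{-j}^\top$. Hence $\beta=0$ whenever $C_j\to0$, however slowly.

\subsection{Convergence of the training procedure}\label{sec:convergence}

We start from the known solution of the static problem \citep[cf.][]{Tipping1999,Karakida2016}, restated for kernels.

\begin{lemma}\label{lem:static}
Let $W$ maximize $\mathcal L(\,\cdot\,;\Sigma)$, where $\Sigma=\E vv^\top$, and let $r=Wv$. Then $K[r]$ is obtained from $(K[v]-\tau I)_+$ by keeping its $N$ largest eigenvalues, and
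\begin{equation}\label{eq:normal}
W=(\E rr^\top+\tau I)^{-1}\,\E rv^\top .
\end{equation}
\end{lemma}

\begin{proof}
A maximizer exists because $\mathcal L\to-\infty$ as $\|W\|\to1$. Critical points satisfy $W\Sigma=\tau W(I-Q)^{-1}$. Equivalently, each eigenvector of $Q$ with eigenvalue $q>0$ is an eigenvector of $\Sigma$ with eigenvalue $\sigma=\tau/(1-q)$. It contributes $\frac12(\sigma-\tau-\tau\log(\sigma/\tau))$ to $\mathcal L$, which is positive and increasing for $\sigma>\tau$. A maximizer thus selects the largest eigenvalues above $\tau$, up to $N$ of them.

Let $Ja:=a^\top v$. Then $\Sigma=J^*J$, $K[v]=JJ^*$ and $K[r]=JQJ^*$, and the first claim follows from $q\sigma=\sigma-\tau$. Finally, $\E rv^\top=\tau(I-WW^\top)^{-1}W$, so $\E rr^\top+\tau I=\tau(I-WW^\top)^{-1}$. This gives \eqref{eq:normal}.
\end{proof}

Accordingly, an \emph{exact update} of $K$ is any operator obtained from $(\Phi K+G-\tau I)_+$ by keeping its $N$ largest eigenvalues, with ties broken arbitrarily.

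\begin{lemma}\label{lem:phi}
The map $\Phi$ preserves positivity, $\Phi I\preceq I$, and $\tr\Phi K\le\tr K$ for $K\succeq0$. For self-adjoint Hilbert--Schmidt $D$, we have $(\Phi D)^2\preceq\Phi(D^2)$ and $\|\Phi D\|_2\le\|D\|_2$.
\end{lemma}

\begin{proof}
Since $|\gamma|\le1$ and $V$ is an isometry, $\sum_aV_aV_a^*\preceq I$ and $\sum_aV_a^*V_a\preceq I$. This gives the first sentence. It also shows that $\mathcal V=[V_1,\dots,V_g]$ has norm at most one. As $\Phi D=\mathcal V(I\otimes D)\mathcal V^*$, we get $(\Phi D)^2\preceq\Phi(D^2)$. Now take traces.
\end{proof}

If $W_t$ is a maximizer, so is $OW_t$ for orthogonal $O$. We call training \emph{aligned} if $O$ is chosen to make $r_t$ closest to $r_{t-1}$ in $\cH^N$. This too needs only forward passes: compare the network with a copy whose weights lag by one update.

\begin{theorem}\label{thm:main}
If $\beta>\tau$, then \eqref{eq:fixedpoint} has no positive Hilbert--Schmidt solution. If $\beta<\tau$, the following hold.
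\begin{enumerate}
\item[(i)] There is exactly one such solution $K_*$, and its rank $k$ is at most $P/\tau$. If $\|G_L\|\le L\tau/2$, then $\tr K_*\le(L-1)P$.
\item[(ii)] Let $N>(P+\tr K_*)/\tau$. Under stepwise training, from every $r_0$, the distance $\|K_t-K_*\|_2$ is nonincreasing and tends to zero geometrically. Under aligned training, $W_t$ converges geometrically to a matrix $W_*$ with $\|W_*\|<1$. The stationary solution of \eqref{eq:network} with weights $W_*$ has kernel $K_*$. Up to an orthogonal change of hidden coordinates, $W_*$ does not depend on $r_0$.
\item[(iii)] For such $N$ and every $R>0$, there are $C,\varepsilon_0>0$ and $\rho<1$ with the following property. Let $K_0,K_1,\dots$ be kernels with $\|K_0-K_*\|_2\le R$, each $K_t$ lying within Hilbert--Schmidt distance $\varepsilon\le\varepsilon_0$ of an exact update of $K_{t-1}$. Then for all $t$,
\[
\|K_t-K_*\|_2\le\min\{R+1,\;C(\rho^t+\varepsilon)\}.
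\]
\end{enumerate}
\end{theorem}

In words, the target stops moving, and always in the same place. In suitable coordinates the limiting network uses $k$ hidden units, which we call \emph{active}, and leaves the rest silent. Small errors in the individual fits do not accumulate. For an ungated network started at $r_0=0$, on data with bounded spectral density, a width of $O(\tau^{-1}\log\tau^{-1})$ already suffices for (ii); see Appendix~\ref{app:width}.

\begin{proof}
Any solution has $K\succeq\Phi K+G-\tau I$. Iterating with Lemma~\ref{lem:phi} gives $K\succeq G_L-L\tau I$, so $\|K\|\ge L(\beta-\tau)$ for all $L$. This proves the first claim. From now on fix $L$ with $\beta_L:=\|G_L\|/L<\tau$.

\emph{An identity.} Let $\Gamma,\Gamma'$ be self-adjoint Hilbert--Schmidt operators and $K,K'$ self-adjoint of finite rank. Put $\Lambda=\tau I-\Gamma+K$ and $\Lambda'=\tau I-\Gamma'+K'$. If $\ip K\Lambda=\ip{K'}{\Lambda'}=0$, then expanding $\Gamma-\Gamma'=(K-K')-(\Lambda-\Lambda')$ gives
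\begin{equation}\label{eq:identity}
\|\Gamma-\Gamma'\|_2^2=\|K-K'\|_2^2+\|\Lambda-\Lambda'\|_2^2+2\ip K{\Lambda'}+2\ip{K'}\Lambda .
\end{equation}
When $K=(\Gamma-\tau I)_+$ we have $\Lambda=(\tau I-\Gamma)_+\succeq0$. Thus soft-thresholding is nonexpansive in $\|\cdot\|_2$.

\emph{Existence.} Let $\Psi_\alpha(K):=(\alpha\Phi K+G-\tau I)_+$. For $0<\alpha<1$ this is a strict contraction of the positive Hilbert--Schmidt operators. Its fixed point $K_\alpha$ has finite rank. We compare it with
\[
\bar K:=\sum_{j<L}\Big(1-\frac{j+1}L\Big)\Phi^jG,
\]
which satisfies $\bar K-\Phi\bar K=G-G_L/L$ and $\tr\bar K\le(L-1)P/2$. Set
\begin{align*}
\Lambda_\alpha&:=\tau I-G+K_\alpha-\alpha\Phi K_\alpha\succeq0,\\
\bar\Lambda&:=\tau I-G+\bar K-\alpha\Phi\bar K=\tau I-G_L/L+(1-\alpha)\Phi\bar K\succeq(\tau-\beta_L)I .
\end{align*}
By Lemma~\ref{lem:phi}, $\ip{K_\alpha-\bar K}{\Lambda_\alpha-\bar\Lambda}\ge0$. Since $\ip{K_\alpha}{\Lambda_\alpha}=0$ and $\ip{\bar K}{\Lambda_\alpha}\ge0$,
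\begin{equation}\label{eq:trace}
(\tau-\beta_L)\tr K_\alpha\le\ip{K_\alpha}{\bar\Lambda}\le\ip{\bar K}{\bar\Lambda}\le\tfrac12\tau(L-1)P+(1-\alpha)\|\bar K\|_2^2 .
\end{equation}
So the $K_\alpha$ are bounded in $\|\cdot\|_2$. Along some sequence $\alpha\uparrow1$ they converge weakly to an operator $K_*\succeq0$, while $\|\Psi_1(K_\alpha)-K_\alpha\|_2\to0$. We finish with the usual demiclosedness argument:
\begin{align*}
\|K_\alpha-K_*\|_2^2+\|K_*-\Psi_1(K_*)\|_2^2
&=\|K_\alpha-\Psi_1(K_*)\|_2^2+o(1)\\
&\le\|K_\alpha-K_*\|_2^2+o(1).
\end{align*}
Hence $K_*=\Psi_1(K_*)$. In particular $K_*$ has finite rank, and \eqref{eq:trace} applies to it with $\alpha=1$, giving the trace bound in (i).

Write $\Gamma_*=\Phi K_*+G$, $\Delta_*=\Gamma_*-K_*$ and $\Lambda_*=\tau I-\Delta_*\succeq0$. The operator $\Delta_*$ is positive, has trace at most $P$, and equals $\tau I$ on $\range K_*$. Therefore $k\le P/\tau$.

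\emph{Descent.} Let $K'$ be an exact update of a kernel $K$, and put $\Lambda'=\tau I-\Phi K-G+K'$. Then $\ip{K'}{\Lambda'}=0$. Let $\theta\ge0$ be the largest eigenvalue of $(\Phi K+G-\tau I)_+$ that the update drops, so that $\Lambda'\succeq-\theta I$. If $\theta>0$, then $K'$ dominates $\theta$ times a projection of rank $N$. In either case,
\[
\ip{K'}{\Lambda_*}\ge\theta(\tau N-P),\qquad \ip{K_*}{\Lambda'}\ge-\theta\tr K_* .
\]
Let $c_0:=1-\tr K_*/(\tau N-P)>0$, $D=K-K_*$ and $D'=K'-K_*$. Then \eqref{eq:identity} and Lemma~\ref{lem:phi} yield
\begin{equation}\label{eq:descent}
\|D'\|_2^2+\|D'-\Phi D\|_2^2+2c_0\ip{K'}{\Lambda_*}\le\|\Phi D\|_2^2\le\|D\|_2^2 .
\end{equation}

\emph{Geometric rate.} Consider sequences as in (iii). Let $K_t'$ be the exact update that $K_t$ approximates, and put $D_t=K_t-K_*$ and $D_t'=K_t'-K_*$. We claim that there is an integer $\ell\ge2$ such that
\begin{equation}\label{eq:claim}
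a:=\|D_0\|_2\le R\ \text{ and }\ \varepsilon\le a/\ell^2\quad\Longrightarrow\quad\|D_\ell\|_2\le(1-1/\ell)\,a .
\end{equation}
Otherwise, choose a violating sequence for each $\ell$; necessarily $a>0$. Since $\|D_t\|_2\le\|D_t'\|_2+\varepsilon\le\|D_{t-1}\|_2+\varepsilon$, all of $\|D_t\|_2$ and $\|D_t'\|_2$ for $1\le t\le\ell$ lie between $(1-2/\ell)a$ and $(1+1/\ell)a$. So for fixed $t\ge1$, as $\ell\to\infty$, \eqref{eq:descent} gives
\[
\|D_{t+1}'-\Phi D_t'\|_2=o(a),\qquad \ip{K_t'}{\Lambda_*}=o(a^2).
\]
Let $\Pi$ project onto $\ker\Lambda_*$, which contains $\range K_*$. Because $\Delta_*$ has finite rank, so does $\Pi$, and $\Lambda_*\succeq\zeta(I-\Pi)$ for some $\zeta>0$. Hence
\[
\|D_t'(I-\Pi)\|_2^2=\|K_t'(I-\Pi)\|_2^2\le\|K_t'\|\,\ip{K_t'}{\Lambda_*}/\zeta=o(a^2).
\]
Along a diagonal subsequence, therefore, each $D_t'/a$ converges in $\|\cdot\|_2$ to an operator $\Xi_t=\Pi\Xi_t\Pi$. These limits satisfy $\|\Xi_t\|_2=1$ and $\Xi_{t+1}=\Phi\Xi_t$.

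By Lemma~\ref{lem:phi}, $\Xi_{t+1}^2\preceq\Phi(\Xi_t^2)$. The left side has trace one and the right side has trace at most one, so they are equal. The averages of the $\Xi_t^2$ over $t$ thus have a limit point $\Omega=\Pi\Omega\Pi\succeq0$ with $\tr\Omega=1$ and $\Phi\Omega=\Omega$. A vector fixed by a linear Hilbert-space contraction is fixed by its adjoint. So $\ip\Omega{\Phi D}=\ip\Omega D$ for every self-adjoint Hilbert--Schmidt $D$, and
\[
0=\ip\Omega{\Lambda_*}=\tau-\ip\Omega G=\tau-\ip\Omega{G_L}/L\ge\tau-\beta_L>0 .
\]
This contradiction proves \eqref{eq:claim}.

Choose $\varepsilon_0$ with $(\ell^2+\ell)\varepsilon_0\le\min\{R,1\}$, and let $a_j=\|D_{j\ell}\|_2$. By induction,
\[
a_{j+1}\le\max\{(1-1/\ell)a_j,\ (\ell^2+\ell)\varepsilon\}\le R .
\]
Between multiples of $\ell$ the distance grows by at most $\ell\varepsilon$. This proves (iii) and, with $\varepsilon=0$, the convergence of $K_t$. Any other solution of \eqref{eq:fixedpoint} has finite rank, so it is its own exact update for large $N$. It must then equal $K_*$.

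\emph{The weights.} Let $u,u'\in\cH^N$ have kernels $K,K'$, and let $\|\cdot\|_1$ be the trace norm. Then
\begin{align*}
\min_O\|Ou-u'\|^2&=\tr K+\tr K'-2\|K^{1/2}K'^{1/2}\|_1\\
&\le\|K^{1/2}-K'^{1/2}\|_2^2\le\|K-K'\|_1\le\sqrt{2N}\,\|K-K'\|_2 ,
\end{align*}
the middle inequality being that of \citet{Powers1970}. So under aligned training $r_t$ converges geometrically in $\cH^N$. Then so does $v_t$ and, by \eqref{eq:normal}, so does $W_t$. The limits satisfy \eqref{eq:network} and \eqref{eq:normal}. The nonzero eigenvalues $1-\tau/\sigma$ of $W_t^\top W_t$ stay away from one, so $\|W_*\|<1$. Finally, $K_*$ determines the limit $r_*$ up to rotation, and $r_*$ determines $W_*$ by \eqref{eq:normal}.
\end{proof}

\subsection{Training with contrastive divergence}\label{sec:cd}

At the other extreme, the weights may change so slowly that the recurrent activity is always in equilibrium. For $\|W\|<1$, equation \eqref{eq:network} is a strict contraction on $\cH^N$. Its stationary solution is given by a Neumann series and is smooth in $W$. Let $K$ be the kernel of this solution, and let $\Sigma(W)=\E vv^\top$. The operator
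\[
\Delta:=\Phi K+G-K\succeq0
\]
is what the network discards at each step. We call the network \emph{$\kappa$-retentive} if $\Delta\preceq\kappa I$. Thus $W_*$ is $\tau$-retentive.

Put $E:=\Sigma(W)-\tau(I-Q)^{-1}$. One Gibbs step replaces $v$ by $Qv$ plus independent noise, and preserves the model covariance. After $n$ steps from the data, the second moment is therefore $\tau(I-Q)^{-1}+Q^nEQ^n$. The learning rule of \citet{Makin2016} is $n$-step contrastive divergence \citep{Hinton2002}. Averaged, and with weight decay $\lambda\ge0$, it reads
\begin{equation}\label{eq:cd}
\dot W=WM(W),\qquad M(W):=E-Q^nEQ^n-\lambda I .
\end{equation}
We allow $n=\infty$, with $Q^\infty=0$, which gives the likelihood gradient for frozen data.

\begin{theorem}\label{thm:cd}
Let $N>P/\tau$ and $1\le n\le\infty$. Every equilibrium of \eqref{eq:cd} is either $(\tau+\lambda)$-retentive or linearly unstable. For almost every initial $W$, if the solution converges in $\{\|W\|<1\}$, its limit is $(\tau+\lambda)$-retentive. If moreover $\lambda=0$ and $\beta<\tau$, the limit has kernel $K_*$ and is unique up to rotation.
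\end{theorem}

The reason is that the network always has a spare unit, and a spare unit begins to learn any direction that is being wasted.

\begin{proof}
At an equilibrium $QM=0$. In an orthonormal eigenbasis $(e_i)$ of $Q$, with eigenvalues $q_i$,
\[
M_{ij}=(1-q_i^nq_j^n)E_{ij}-\lambda\delta_{ij}.
\]
So if $q_i>0$, then $e_i$ is an eigenvector of $\Sigma$, with eigenvalue $\sigma_i=\tau/(1-q_i)+\lambda/(1-q_i^{2n})$. We may choose the basis of $\ker Q$ to diagonalize $\Sigma$ as well. With $J$ as in Lemma~\ref{lem:static}, the nonzero eigenvalues of $\Delta=J(I-Q)J^*$ are the nonzero numbers $\sigma_i(1-q_i)$. Those with $q_i>0$ lie in $[\tau,\tau+\lambda]$. Since $\tr\Delta\le P$, the rank of $W$ is at most $P/\tau<N$. Hence $u^\top W=0$ for some unit vector $u$.

Suppose the network is not $(\tau+\lambda)$-retentive. Then some $i$ has $q_i=0$ and $\mu:=\sigma_i-\tau-\lambda>0$, and $Me_i=\mu e_i$. For a small perturbation $\delta W$,
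\[
u^\top(W+\delta W)\,M(W+\delta W)\,e_i=\mu\,u^\top\delta W\,e_i+O(\|\delta W\|^2).
\]
So $\mu>0$ is an eigenvalue of the linearization of \eqref{eq:cd}.

The rest follows the standard argument for avoiding saddles \citep{Lee2019}. By the center-stable manifold theorem \citep[Theorem III.7]{Shub1987}, such an equilibrium has a neighborhood in which the points whose forward orbits never leave lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. The flow maps are local diffeomorphisms, so the initial points attracted to these equilibria form a null set.

If $\lambda=0$, a $\tau$-retentive equilibrium has $q_i\sigma_i=(\sigma_i-\tau)_+$ for every $i$. Its kernel solves \eqref{eq:fixedpoint} and so equals $K_*$. Its weights satisfy $W\Sigma=\tau W(I-Q)^{-1}$, and hence \eqref{eq:normal}.
\end{proof}

\subsection{Inference in the trained model}\label{sec:inference}

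Let $\xi$ be a square-integrable scalar function of $X_0$, and let $f=\E[\xi\mid Y_0,Y_{-1},\dots]$ be its optimal estimate. We decode $\xi$ linearly from a \emph{sample} $z\sim\mathcal N(r,\tau I)$ of the hidden layer, so that information held in negligible activity does not count. The mean square error of the best such decoder exceeds that of $f$ by
\begin{equation}\label{eq:excess}
\cE(K,f):=\min_a\big\{\|f-a^\top r\|^2+\tau|a|^2\big\}=\tau\ip f{(K+\tau I)^{-1}f}.
\end{equation}
Decoding from the means can only do better. In the ungated case, the same formula applies with $f$ the best \emph{linear} estimate of $\xi$ from $\phi_0,\phi_{-1},\dots$.

Let $u_L$ list the components of $V_{a_1}\cdots V_{a_j}\phi_0$ for all $0\le j<L$ and all $a_1,\dots,a_j$, so that $G_L=K[u_L]$. Without gates, $u_L$ is just the last $L$ inputs.

\begin{theorem}\label{thm:filter}
If a network with kernel $K$ is $2\tau$-retentive, then for all $f\in\cH$, all $L$, and all coefficient vectors $c$,
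\[
\sqrt{\cE(K,f)}\le\|f-c^\top u_L\|+\sqrt{(2L+1)\tau}\,|c| .
\]
\end{theorem}

This covers $W_*$, and also the limits in Theorem~\ref{thm:cd} whenever $\lambda\le\tau$. Their excess error vanishes as $\tau\to0$ for every $f$ in the closed span of the $u_L$.

\begin{proof}
Iterating $K\succeq\Phi K+G-2\tau I$ gives $K\succeq G_L-2L\tau I$. Hence
\[
(2L+1)(K+\tau I)\succeq K+(2L+1)\tau I\succeq G_L+\tau I .
\]
Inverting, $\cE(K,c^\top u_L)\le(2L+1)\cE(G_L,c^\top u_L)\le(2L+1)\tau|c|^2$. By \eqref{eq:excess}, $\sqrt{\cE(K,\cdot)}$ is a norm bounded by $\|\cdot\|$, and the triangle inequality completes the proof.
\end{proof}

\section{Temporal harmoniums that condition on the past}

The TRBM uses the same recursion as the ungated rEFH, $r_t=Ar_{t-1}+B\phi_t$ with $W=[A\ B]$. But it holds $r_{t-1}$ fixed during Gibbs sampling, so that only the observation is replaced by a reconstruction $\phi_t'$. With Gaussian hidden units, its averaged rule for the recurrent weights is
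\begin{equation}\label{eq:trbm}
\begin{split}
\dot A&=\E\big[(Ar_{t-1}+B\phi_t)r_{t-1}^\top-(Ar_{t-1}+B\phi_t')r_{t-1}^\top\big]-\lambda A\\
&=B\,\E\big[(\phi_t-\phi_t')r_{t-1}^\top\big]-\lambda A .
\end{split}
\end{equation}
We take $A$ to have spectral radius below one, so that the averages are defined. Let $T=(C_{j-i})_{i,j\ge0}$ be the second-moment matrix of $(\phi_0,\phi_{-1},\dots)$. Independent observation noise with covariance at least $s_0I$ ensures $T\succeq s_0I$.

\begin{proposition}\label{prop:trbm}
Let $\lambda>0$. For every $N$, $\tau$, and number of Gibbs steps, the kernel of any equilibrium of the TRBM has rank at most $m$. If $m=1$, every linear readout of its means is a first-order filter, $c\sum_{j\ge0}a^j\phi_{-j}$. If also $T\succeq s_0I$ and $f=\sum_jh_j\phi_{-j}$ with $\sum_j|h_j|<\infty$, its excess error is at least
\[
\frac{s_0}2\,\sigma_{\min}\!\begin{pmatrix}h_0&h_1\\h_1&h_2\end{pmatrix}^{\!2},
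\]
where $\sigma_{\min}$ is the smallest singular value.
\end{proposition}

\begin{proof}
At an equilibrium, \eqref{eq:trbm} gives $\range A\subseteq\range B$. So $r_t\in\range B$, which has dimension at most $m$. For $m=1$ we get $AB=aB$, which gives the form of the readouts. The excess error is at least $s_0\sum_{j\le2}(h_j-ca^j)^2$. This sum is at least half the squared Hilbert--Schmidt distance from the displayed matrix to the singular matrix $c\left(\begin{smallmatrix}1&a\\a&a^2\end{smallmatrix}\right)$.
\end{proof}

If $h$ has minimal order two, the displayed matrix is the product of its observability and controllability matrices, and so is nonsingular. The TRBM's error then stays bounded away from zero at every width. Under the same weight decay $0<\lambda\le\tau$, and with $N>P/\tau$, every equilibrium of the rEFH that is not linearly unstable has error tending to zero with $\tau$.

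The difference lies in the cancellation in \eqref{eq:trbm}. The TRBM reinforces recurrent weights only along hidden directions that the observation drives directly. The rEFH also reconstructs $r_{t-1}$, so it can recruit a unit whose only input is another hidden unit. The RTRBM escapes the restriction differently, through the extra term that BPTT adds to \eqref{eq:trbm}.

\section{Three test cases}

\subsection{Linear dynamical systems}

Consider the ungated network and a linear estimate $f=\sum_{j\ge0}h_j^\top\phi_{-j}$. Suppose that for some $s_0>0$ and $0<\alpha<1$,
\begin{equation}\label{eq:regular}
T\succeq s_0I,\qquad \|C_j\|+|h_j|=O(\alpha^j)\quad(j\ge0).
\end{equation}
This holds when $f$ is a coordinate of the steady-state Kalman estimate for a stable linear system with independent, nondegenerate observation noise.

\begin{theorem}\label{thm:kalman}
Assume \eqref{eq:regular}. There are $C,c>0$, depending only on the process and on $h$, such that for every $\tau>0$:
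\begin{enumerate}
\item[(i)] the number of active units satisfies $P/\tau-m\le k\le P/\tau$;
\item[(ii)] decoding from the means gives $\min_a\|f-a^\top r_*\|^2\le Ce^{-ck}$;
\item[(iii)] decoding from samples gives $\cE(K_*,f)\le\tau|h|^2+C\tau^2$, whereas every ungated network with $\|W\|<1$, of any width, has $\cE(K,f)\ge\tau|h|^2-C\tau^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:kalman}. By (ii), coming within $\epsilon$ of the Kalman filter takes $O(\log(1/\epsilon))$ active units. By (iii), when samples are decoded, no other way of training a Gaussian rEFH with the same $\tau$ improves the leading term of the error. This includes BPTT, and even supervision by the true state.

The exponential order in (ii) cannot be improved in general. For scalar white inputs, substitution in \eqref{eq:fixedpoint} shows that
\[
K_*=\frac1P\sum_{j\ge0}\big(P-(j+1)\tau\big)_+\,\phi_{-j}\otimes\phi_{-j}.
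\]
The network is a delay line of length $k$, and for $h_j=\alpha^j$ its error is $P\alpha^{2k}/(1-\alpha^2)$. A single unit tuned to this target would have no error. So omitting BPTT can cost hidden units, as \citet{Makin2016} observed.

\subsection{Nonlinear filtering}

Let $Y_t$ take $g$ values. Let $\phi$ be the indicator vector of the value, and set $\gamma=\phi/\sqrt2$. For an event determined by $X_0$, let $f$ be its posterior probability given the whole history, and $f_L$ its posterior probability given the last $L$ observations.

\begin{corollary}
For every stationary process with this alphabet and every $N>3/\tau$, stepwise training converges geometrically. For every $L$, its limit satisfies
\[
\sqrt{\cE(K_*,f)}\le\|f-f_L\|+\sqrt{(2L+1)(2g)^L\tau}.
\]
In particular $\cE(K_*,f)\to0$ as $\tau\to0$, and the rate is polynomial in $\tau$ if $\|f-f_L\|$ decays exponentially.
\end{corollary}

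\begin{proof}
Here $P=1$ and $\tr\Phi K=\frac12\tr K$. So $\|G_L\|\le2$, $\beta=0$ and $\tr K_*\le2$, and Theorem~\ref{thm:main} applies. The list $u_L$ contains the indicator of each word of length $L$, scaled by $2^{-(L-1)/2}$. Hence $f_L=c^\top u_L$ with $|c|^2\le(2g)^L$, and Theorem~\ref{thm:filter} gives the bound. By martingale convergence $\|f-f_L\|\to0$. For the rate, take $L$ to be a small multiple of $\log(1/\tau)$.
\end{proof}

One unsupervised network thus serves for all posterior probabilities at once, with no Markov or mixing assumption.

\subsection{Bernoulli units}

The experiments of \citet{Makin2016} used Bernoulli hidden units. We can treat these when they form pools with shared weights, as in \citet{Teh2001}. In the ungated model, let each hidden coordinate, and each recurrent visible coordinate, be $\sqrt{\tau/p}$ times a sum of $p$ units with values $\pm1$. The harmonium has density proportional to $\exp(z^\top Wv/\tau)$ with respect to independent uniform signs and $\mathcal N(0,\tau I)$ observations. Call its normalizer $\mathcal Z_p(W)$. The hidden means and the objective become
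\[
r_i=\sqrt{\tau p}\,\tanh\frac{(Wv)_i}{\sqrt{\tau p}},\qquad
\mathcal L_p(W)=\tau p\sum_i\E\log\cosh\frac{(Wv)_i}{\sqrt{\tau p}}-\tau\log\mathcal Z_p(W).
\]
As in the original rEFH, the data $v$ contain the real-valued means. The weights are now unconstrained.

\begin{theorem}\label{thm:binary}
Let $\beta<\tau$ and $\E|\phi_0|^4<\infty$, and fix a sufficiently large $N$. Let $K_t^{(p)}$ be the kernels produced from $r_0=0$ by stepwise training with $\mathcal L_p$. Then
\[
\lim_{p\to\infty}\ \limsup_{t\to\infty}\ \|K_t^{(p)}-K_*\|_2=0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:binary}. Note the order of the limits: a fixed, finite binary network stays near $K_*$ for all large times. Given $v$, its pools are independent and have variance at most $\tau$. So $\cE(K_t^{(p)},f)$ bounds its excess error over the optimal estimate $f$, and by \eqref{eq:excess} this quantity is continuous in the kernel.

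\section{Conclusions}

For Gaussian units, we can now say why the rEFH does not need BPTT. The omitted gradient would tell the network which parts of its input will matter later. The rEFH does without this information, because it keeps every direction whose variance exceeds the noise in its units. Its dependence on its own output is harmless under stepwise training, because neither a time step nor a refit moves the kernel away from $K_*$. The TRBM has no reason to keep what the current observation does not use. These results match all three findings of \citet{Makin2016}: the TRBM stays at first order, the rEFH does not, and the rEFH pays in hidden units.

Three questions remain. First, Theorem~\ref{thm:cd} does not exclude persistent oscillation under small gradient steps, nor does it show that $W_*$ attracts nearby solutions of \eqref{eq:cd}. Second, the rate $\rho$ in Theorem~\ref{thm:main} comes from a compactness argument and is not explicit. Third, Theorem~\ref{thm:binary} covers Bernoulli units only where they are nearly linear. Whether training has a unique limit when they saturate is open.

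\appendix

\section{The width needed during training}\label{app:width}

Consider the ungated network with $r_0=0$, and suppose $T\preceq s_1I$. Let $L=\lceil2s_1/\tau\rceil$. We show that Theorem~\ref{thm:main}(ii) holds for this initial state as soon as $N\ge2(P/\tau)(1+\log L)$.

Write $\Gamma_t=\Phi K_{t-1}+G$, and let $\nu_j(\Gamma)$ be the sum of $\min\{\sigma/(j\tau),1\}$ over the eigenvalues $\sigma$ of $\Gamma$. Here $\Phi$ preserves nonzero eigenvalues, and adding $G$ raises the eigenvalues by a total of $P$. So $\nu_j(\Gamma_t)\le\nu_j(K_{t-1})+P/(j\tau)$. Also $\nu_j(K_t)\le\nu_{j+1}(\Gamma_t)$, because $(\sigma-\tau)/j\le\sigma/(j+1)$ for $\sigma\le(j+1)\tau$. Alternating the two inequalities,
\[
\nu_1(\Gamma_t)\le\frac P\tau\sum_{j=1}^L\frac1j+\nu_L(K_{t-L}),
\]
where the last term is absent if $t\le L$. Since $K_t\preceq G_t\preceq s_1I$, that term is at most $Ns_1/(L\tau)\le N/2$. Hence $\Gamma_t$ never has more than $N$ eigenvalues above $\tau$. The kernels are then the same as at any larger width, so they converge geometrically. The argument for the weights is unchanged.

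\section{Proof of the bounds for linear systems}\label{app:kalman}

Throughout, $C$ denotes constants independent of $\tau$.

\paragraph{Part (i).} Without gates $\tr\Delta_*=P$. Also $0\preceq\Delta_*\preceq\tau I$, and $\Delta_*$ has rank at most $k+m$. So $P\le\tau(k+m)$.

\paragraph{Coefficients.} On $\ell^2(\{0,1,\dots\};\R^m)$, define $\cJ x=\sum_jx_j^\top\phi_{-j}$. Then $\cJ^*\cJ=T$ is bounded and invertible. Let $S$ be the right shift, and let $e$ embed $\R^m$ as coordinate zero. We have $V\cJ=\cJ S$, $S^*TS=T$ and $SS^*+ee^*=I$. Write $W_*=[A\ B]$, and set
\[
F=[B,AB,A^2B,\dots],\qquad U=I-F^*F,\qquad \Theta=U-SUS^* .
\]
Then $K_*=\cJ F^*F\cJ^*$ and $\Delta_*=\cJ\Theta\cJ^*$, so $0\preceq\Theta\preceq(\tau/s_0)I$. Since $S^{*j}x\to0$, we have $Ux=\sum_{j\ge0}S^j\Theta S^{*j}x$. Hence
\begin{equation}\label{eq:U}
U\succeq0,\qquad |Ux|\le\frac\tau{s_0}\sum_{j\ge0}|S^{*j}x| .
\end{equation}

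\paragraph{Part (iii).} Use the readout $a=Fh$. By \eqref{eq:U}, $|a|\le|h|$ and $\|f-a^\top r_*\|=\|\cJ Uh\|\le C\tau$. This is the upper bound. For any network, $K\preceq\|W\|^2(\Phi K+G)$, and iterating gives $K\preceq\cJ\cJ^*$. Therefore
\[
\cE(K,f)\ge\tau\ip h{T(T+\tau I)^{-1}h}\ge\tau(1-\tau/s_0)|h|^2 .
\]

\paragraph{Part (ii).} We may assume $\tau$ is small. Let $\mathcal R=\range K_*$, and let $\mathcal X=\range\Gamma_*$, which is spanned by $V\mathcal R$ and the components of $\phi_0$. The orthogonal complement of $\mathcal R$ in $\mathcal X$ has an orthonormal basis of at most $m$ eigenvectors of $\Gamma_*$. Let $u=\cJ x$ be one of them, with eigenvalue $\delta\in(0,\tau]$. We show that $u$ is almost uncorrelated with recent inputs.

From $\Delta_*u=\delta u$ and $K_*u=0$ we get $\Theta Tx=\delta x$ and $UTx=Tx$. If $\cJ y\in\mathcal X$, then $\cJ S^*y\in\mathcal R\subseteq\mathcal X$. So $\cJ S^{*j}x\in\mathcal R$ for every $j\ge1$, and $\Theta TS^{*j}x=\tau S^{*j}x$. Consequently, coordinate $i$ of $\sum_{j\ge0}S^j\Theta TS^{*j}x$ equals $(\delta+i\tau)x_i$. On the other hand, $S^*T=TS^*+S^*Tee^*$ gives
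\[
\Theta T=UT-S(UT)S^*-be^*,\qquad b:=SUS^*Te .
\]
With this expression the same sum telescopes in each coordinate. Writing $b_i$ for the $m\times m$ blocks of $b$, of which $b_0=0$, we obtain
\begin{equation}\label{eq:eigen}
(Tx)_i=(\delta+i\tau)x_i+\sum_{j<i}b_{i-j}x_j .
\end{equation}
The columns of $S^*Te$ decay exponentially, so $\sum_i\|b_i\|^2\le C\tau^2$ by \eqref{eq:U}. Let $L=\lfloor s_0/(8\tau)\rfloor$. For small $\tau$,
\begin{equation}\label{eq:small}
L\tau+\sum_{i<L}\|b_i\|\le s_0/8+C\tau\sqrt L\le s_0/4 .
\end{equation}

We now use exponential weights, in the manner of \citet{Combes1973}. By \eqref{eq:regular}, we can fix $\rho\in(\alpha,1)$, independent of $\tau$, so that $\tilde T:=(\rho^{i-j}C_{j-i})_{i,j\ge0}$ satisfies $\|\tilde T-T\|\le s_0/4$. Let $\tilde x_i=\rho^ix_i$, so that $(\tilde T\tilde x)_i=\rho^i(Tx)_i$. Split $\tilde x=x'+x''$ into the coordinates $i<L$ and $i\ge L$. Since $\|u\|=1$, we have $|x''|\le\rho^L/\sqrt{s_0}$. By \eqref{eq:eigen}, \eqref{eq:small} and Young's convolution inequality,
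\[
\tfrac14s_0|x'|^2\ge\ip{x'}{\tilde T\tilde x}\ge\tfrac34s_0|x'|^2-\|\tilde T\|\,|x'|\,|x''| .
\]
Hence $|\tilde x|\le C\rho^L$, and for every $i\ge0$,
\[
|\E\,\phi_{-i}u|=|(Tx)_i|\le C\rho^{L-i}.
\]

Let $d_i^2$ be the sum of the squared distances from the components of $\phi_{-i}$ to $\mathcal R$, with $d_{-1}=0$. Because $V$ is an isometry and $V\mathcal R\subseteq\mathcal X$, the corresponding sum for $\mathcal X$ is at most $d_{i-1}^2$. Adding the components along the at most $m$ vectors $u$ gives $d_i^2\le d_{i-1}^2+C\rho^{2(L-i)}$. So $d_i\le C\rho^{L-i}$, and
\[
\dist(f,\mathcal R)\le\sum_i|h_i|\,d_i\le C\rho^L .
\]
Finally, $L\ge s_0k/(8P)-1$ by (i). \qed

\section{Proof of the result for Bernoulli units}\label{app:binary}

Rescale so that $\tau=1$, and put $R=\|K_*\|_2+1$. Fix $N$ as in Theorem~\ref{thm:main}(ii), with also $N\ge(2R+P)^2$. We first study a single fit, to data with $\|\Sigma\|_2\le2R+P$. All estimates are uniform over such data.

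\paragraph{The normalizer.} A centered pool satisfies $\E e^{az}\le e^{a^2/2}$. Replacing the hidden and then the visible pools by Gaussians gives $\mathcal Z_p(W)\le\det(I-Q)^{-1/2}$ for $\|W\|<1$. Applied to a slightly larger multiple of $W$, this bound gives uniform integrability. By the central limit theorem, $\log\mathcal Z_p(W)\to-\frac12\log\det(I-Q)$ on the open unit ball. The functions $\log\mathcal Z_p$ are convex, so the convergence is uniform on compact subsets. They are also nonnegative and vanish at zero, so they are nondecreasing along rays.

\paragraph{Maximizers stay inside the ball.} Let $w=|W_{ij}|$ be the largest entry of $W$ in absolute value. Apply Jensen's inequality to all coordinates but $z_i$ and $v_j$, and restrict to the event that both have magnitude at least $\sqrt p$ and favorable signs. This gives $\log\mathcal Z_p(W)\ge p(w-c_1)$ for an absolute constant $c_1>0$. The data term of $\mathcal L_p$ is at most $C\min\{w^2,\sqrt p\,w\}$. So for large $p$, $\mathcal L_p(W)<0$ whenever $w\ge2c_1$.

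For $w\le2c_1$ the data term is at most a constant $C_1$. Choose $\delta\in(0,1)$ with $-\frac12\log(1-(1-\delta)^2)>C_1+1$. By the preceding paragraph, for large $p$ we also have $\mathcal L_p(W)<0$ whenever $w\le2c_1$ and $\|W\|\ge1-\delta$. Since $\mathcal L_p(0)=0$, maximizers exist and have $\|W\|\le1-\delta$. Decreasing $\delta$, we may assume the same of the maximizers of $\mathcal L(\,\cdot\,;\Sigma)$.

\paragraph{Each fit is nearly exact.} Suppose in addition that $\E|v|^4$ is bounded by a fixed constant. We have
\[
\big|p\log\cosh(a/\sqrt p)-a^2/2\big|\le a^4/(12p),\qquad \big|\sqrt p\tanh(a/\sqrt p)-a\big|\le a^2/\sqrt p .
\]
Hence $\mathcal L_p-\mathcal L(\,\cdot\,;\Sigma)\to0$ and $\|K[r]-K[Wv]\|_2\to0$, uniformly on $\|W\|\le1-\delta$. By the choice of $N$, at most $N$ eigenvalues of $\Sigma$ exceed one. So all maximizers of $\mathcal L(\,\cdot\,;\Sigma)$ share the same matrix $Q(\Sigma)$, obtained by applying the continuous function $\sigma\mapsto1-1/\max\{\sigma,1\}$ to $\Sigma$. By compactness of the set of pairs $(W,\Sigma)$, the maximizers of $\mathcal L_p$ satisfy $W^\top W-Q(\Sigma)\to0$ uniformly. Thus, for any $\varepsilon>0$ and all large $p$,
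\[
\|K[r]-(K[v]-I)_+\|_2\le\varepsilon .
\]

\paragraph{Induction over time.} Fix $\varepsilon\le\varepsilon_0$, and suppose all updates before time $t$ were within $\varepsilon$ of exact. Theorem~\ref{thm:main}(iii), applied to this sequence continued by exact updates, gives $\|K^{(p)}_s\|_2\le2R$ for $s<t$. So $\|\E v_sv_s^\top\|_2\le2R+P$ for $s\le t$, and the maximizers up to time $t$ have norm at most $1-\delta$. Then $|r_s|\le(1-\delta)(|r_{s-1}|+|\phi_s|)$. This bounds $\E|v_t|^4$ by a constant depending only on $\delta$ and $\E|\phi_0|^4$. The update at time $t$ is therefore also within $\varepsilon$ of exact, once $p$ exceeds a threshold that does not depend on $t$. Theorem~\ref{thm:main}(iii) now gives $\limsup_t\|K_t^{(p)}-K_*\|_2\le C\varepsilon$, and $\varepsilon$ was arbitrary. \qed

\end{document}
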